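# The Rank of the Shift Determines the Sample Complexity of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning (RL) between the contextual bandit and the general Markov decision process. We use no value function class, and we assume nothing about the rewards or about the part of the dynamics that actions do not affect. Our one structural assumption concerns the *shift*, the effect of an action on the next-state distribution. It is spanned by $d$ features from a known class and by $k$ further directions about which nothing is known. We show that the $d$ modeled directions have polynomial cost, whatever the size of the state space. Each unmodeled direction multiplies the sample complexity by order $\kappa^2$ offline and order $\kappa$ online, where $\kappa=AH(1+\delta H)^2$ for $A$ actions, horizon $H$ and shifts of size $\delta$. Matching lower bounds show that both rates are exact.

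## 1 Introduction

We ask which properties of an RL problem make it statistically harder than a contextual bandit (CB), and by how much.

Consider a recommendation session. The user's interests drift in ways that nobody can model. A recommendation may still have a simple effect, such as steering the user toward one of a few topics. One would like to pay only for learning that effect.

In a CB, actions do not move the state. The best policy in a class $\Pi$ can then be learned from $O(A\log|\Pi|/\varepsilon^2)$ randomized samples with no modeling assumption. In RL, even a realizable value class and good coverage do not suffice (Foster et al. 2022; Jia et al. 2024).

S. K. Krishnamurthy et al. (2023) proposed that the shift measures where a problem lies between these extremes. Their confidence intervals (CIs) multiply pointwise uncertainty about the value function by the estimated shift. This recovers the CB rate when the estimated shift is zero. Otherwise the pointwise uncertainty remains, along with its dependence on the state space.

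We remove that dependence for shifts of any size, and determine what replaces it. Suppose the shift has rank $k\ge1$ and nothing else is known. In the parameter ranges of Section 6, the minimax numbers of episodes needed to compete with $\Pi$ are

$$n_{\rm offline}=\big(\Theta(\kappa)\big)^{2k}\,\frac{\log|\Pi|}{\varepsilon^2},\qquad n_{\rm online}=\big(\Theta(\kappa)\big)^{k}\,\frac{\log|\Pi|}{\varepsilon^2}.$$

The offline formula is for uniformly randomized actions and needs no coverage of states. The online formula holds up to logarithms and a fixed polynomial in $A$ and $H$. So the size of the shift sets the base, its rank sets the exponent, and interaction halves the exponent.

Directions covered by features leave the exponent. In particular, polynomial sample complexity for linear and low-rank MDPs survives the addition of arbitrary, unknown, action-independent dynamics.

The main idea is that the effect of a policy needs to be propagated through only $k$ unmodeled deviations from the behavioral policy. All longer chains of deviations are determined by these short ones, with controlled coefficients.

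**Related Work:** The closest results are those of Sekhari et al. (2021), who study agnostic learning when the *whole* transition matrix has rank $d$. They prove an upper bound of order $(H/d)^{4d}A^{3d}\log|\Pi|/\varepsilon^2$ and a lower bound of order $(H/d)^{d/2}$ at rank $\Theta(d)$. They ask for a lower bound of the form $H^d\log|\Pi|$. We borrow their use of the Cayley–Hamilton theorem and of a slow hidden chain. In their fixed-length protocol, we lower the exponents of $H$ and $A$ to $3d+O(1)$ and $d+O(1)$ for kernels of rank $d$. We also answer their question, again with rank $\Theta(d)$ (Appendix D).

Linear and low-rank MDPs model the whole kernel (Jin et al. 2020; Agarwal et al. 2020). Guarantees under low occupancy complexity (Du et al. 2021) or linear $q^\pi$-realizability (Tkachuk et al. 2024) need a realizable value class. Modeling only the effects of actions is standard in semiparametric bandits (A. Krishnamurthy et al. 2018) and in g-estimation (Robins 2004), and our estimating equations for $k=0$ are of that type. The finite-sample g-estimation bounds of Lewis and Syrgkanis (2021) can be exponential in the horizon.

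Expansions around the behavioral policy appear in Tang et al. (2020) and Farias et al. (2022). They truncate the series, whereas we recover its exact value even when it diverges. Our intervals use the primal–dual reasoning of Jiang and Huang (2020), and our online algorithm adapts OLIVE (Jiang et al. 2017).

## 2 Preliminaries

**Setting:** The MDP has a finite but arbitrarily large state space $\mathcal X$, $A\ge2$ actions, initial distribution $\nu$, kernel $P$, and rewards in $[0,1]$. Fix $H\ge2$ and let $\gamma=1-1/H$. An episode $(x_t,a_t,r_t)_{t\le L}$ has an independent length $L$ with $\Pr(L\ge t)=\gamma^{t-1}$.

Policies are stationary and may be randomized. We write $g(x,\pi)=\sum_a\pi(a|x)g(x,a)$. Let $P_\pi$ and $r_\pi$ be the transition matrix and mean reward under $\pi$, and set

$$N_\pi=(I-\gamma P_\pi)^{-1},\qquad V_\pi=N_\pi r_\pi,\qquad \rho_\pi=\nu N_\pi/H .$$

A step-dependent MDP with exactly $H$ steps is a special case. Add the step index to the state, append an absorbing state, and multiply the reward at step $h$ by $\gamma^{H-h}$. The learner can simulate $L$, and all policy values are multiplied by $\gamma^{H-1}\ge1/e$. The dimensions $d$ and $k$ below are then totals over steps.

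**Data Collection Process:** We fix a finite policy class $\Pi$. Offline, the learner receives $n$ independent episodes from a known policy $\pi_b$ that satisfies

$$\sum_a\pi(a|x)^2/\pi_b(a|x)\le\chi\qquad\text{for all }x\text{ and all }\pi\in\Pi .$$

Uniform $\pi_b$ allows $\chi=A$. Online, the learner chooses the actions, and we let $\pi_b$ denote the uniform policy and set $\chi=A$. The subscript $b$ refers to $\pi_b$. We write $\mu(x,a)=\rho_b(x)\pi_b(a|x)$, and $\langle\cdot,\cdot\rangle_\mu$ for the $L^2(\mu)$ inner product.

### 2.1 Estimand of Interest

We estimate the normalized value $J(\pi)=\nu V_\pi/H\in[0,1]$. A policy is *$\varepsilon$-optimal* if its value is at least $\max_{\pi\in\Pi}J(\pi)-\varepsilon$. Given simultaneously valid intervals $I_\pi$, the policy $\hat\pi$ with the largest lower endpoint satisfies

$$J(\hat\pi)\ge J(\pi)-|I_\pi|\qquad\text{for every }\pi\in\Pi .$$

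Each width bound below is therefore also a policy learning guarantee. Throughout, $\beta\in(0,1/2)$ is a failure probability, and $C,c>0$ are universal constants that may change between occurrences.

## 3 Shift Model

The shift is $\Delta(x'|x,a)=P(x'|x,a)-P_b(x'|x)$. The learner knows a finite class $\Phi$ of maps $\phi(x,a)\in\mathbb R^d$, an integer $k\ge0$, and a number $\delta\le2$.

**Assumption 3.1.** For some $\phi^*\in\Phi$, some $u(x,a)\in\mathbb R^k$, and arbitrary functions $P_0,\psi,\psi'$,

$$P(x'|x,a)=P_0(x,x')+\phi^*(x,a)^\top\psi(x')+u(x,a)^\top\psi'(x').$$

Moreover, $\|P(\cdot|x,a)-P(\cdot|x,a')\|_1\le\delta$ for all $x,a,a'$.

The objects $\phi^*,u,P_0,\psi,\psi'$ are unknown and need no norm bounds. The choice $\delta=2$ is always valid. For $d=0$, the first condition says exactly that $\Delta$ has rank at most $k$. We define

$$\Lambda=1+\delta H,\qquad \kappa=\chi H\Lambda^2,\qquad \iota=\log(|\Pi||\Phi|/\beta).$$

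The assumption covers the following cases.

- A CB with arbitrary Markov contexts has $d=k=0$.
- Linear MDPs and low-rank MDPs with a feature class have $P_0=0$ and $k=0$.
- If actions affect transitions at only $s$ unknown states, then $k\le s(A-1)$.
- The session model $P=(1-\eta(x))P_{\rm drift}(\cdot|x)+\eta(x)\sum_{i\le k}u_i(x,a)\psi'_i$ has shift rank at most $k$ for every drift kernel.

The rank of the shift limits the distribution shifts that a policy can cause. Indeed, $\rho_\pi-\rho_b=\gamma\rho_\pi(P_\pi-P_b)N_b$, and the rows of $P_\pi-P_b$ lie in the span of the coordinates of $\psi$ and $\psi'$. Hence

$$\dim\operatorname{span}\{\rho_\pi\}\le d+k+1.\tag{1}$$

The value functions themselves remain arbitrarily complex.

## 4 Theory: Finite Propagation

We cannot represent $V_\pi$ by a small function class. Instead we build a small class of statistics of behavioral episodes, one of which has conditional mean $V_\pi$.

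### 4.1 Inputs

A *process* $Y=(Y_t)$ applies one fixed function to the part of the episode from step $t$ onward, with $Y_t=0$ for $t>L$. Its *mean* is the function $x\mapsto\mathbb E_{\pi_b}[Y_1|x_1=x]$.

Fix $\pi$ and let $\xi_t=\pi(a_t|x_t)/\pi_b(a_t|x_t)-1$.

**Input 1 (CB return):** $Y^r_t=\sum_{u=t}^L(1+\xi_u)r_u$. This corrects each reward for its own action only.

**Input 2 (modeled effects):** $Y^z_t=\sum_{u=t}^L z(x_u,\pi)$, where $z$ belongs to

$$Z_\phi=\{(x,a)\mapsto\theta^\top(\phi(x,a)-\phi(x,\pi_b)):\theta\in\mathbb R^d\}.$$

**Input 3 (propagation):** $(\Gamma Y)_t=\sum_{u=t}^L\xi_uY_{u+1}$. This passes $Y$ through one further deviation from $\pi_b$.

### 4.2 Combining Inputs

Let $M=2(16\Lambda)^k$. A *candidate* $h$ consists of $\pi\in\Pi$, $\phi\in\Phi$, numbers $c_0,\dots,c_{k-1}$ with $\sum_j|c_j|\le M$, and functions $z_0,\dots,z_k\in Z_\phi$ with $\sum_j\|z_j\|_\infty\le\Lambda M$. It defines the process

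$$Y(h)=Y^r+\sum_{j<k}c_j\Gamma^{j+1}Y^r+\sum_{j\le k}\Gamma^jY^{z_j}.$$

Let $v_h$ be its mean. We call $h$ *exact* if $v_h=V_\pi$.

**Theorem 4.1 (finite propagation).** *Under Assumption 3.1, every $\pi\in\Pi$ has an exact candidate.*

Full importance sampling multiplies about $H$ likelihood ratios. An exact candidate multiplies at most $k+1$. Its coefficients are unknown, so we retain all candidates that are consistent with the data.

**Theorem 4.2 (no features).** *Let Assumption 3.1 hold with $d=0$. There are intervals such that, with probability at least $1-\beta$, every $\pi\in\Pi$ satisfies $J(\pi)\in I_\pi$ and*

$$|I_\pi|\le C\,(C\kappa)^k\sqrt{\frac{(1+\chi/H)\log(|\Pi|/\beta)}{n}} .$$

*Each interval is computed from $2k+1$ estimated means by two linear programs with $O(k)$ variables.*

With features, the width depends on how well the data cover them. If $k=0$, let $\mathcal S_\pi=\{\rho_\pi\}$. If $k\ge1$, let $\mathcal S_\pi$ consist of the state distributions $\nu P_1\cdots P_t$ with $t\ge0$ and each $P_i\in\{P_\pi,P_b\}$. With $0/0=0$, define

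$$\mathcal C_\pi=\sup_{\rho\in\mathcal S_\pi}\ \sup_{z\in Z_{\phi^*}}\frac{(\mathbb E_{x\sim\rho}\,z(x,\pi))^2}{\|z\|_\mu^2}.$$

By Cauchy–Schwarz, $\mathcal C_\pi\le\chi\sup_{\rho\in\mathcal S_\pi}\|\rho/\rho_b\|_\infty$. It can be much smaller, since it involves only feature means. It does not involve the $k$ unmodeled directions.

**Theorem 4.3 (features).** *Under Assumption 3.1, there are intervals, computed without knowledge of $\mathcal C_\pi$, such that with probability at least $1-\beta$ every $\pi\in\Pi$ satisfies $J(\pi)\in I_\pi$ and*

$$|I_\pi|\le C\chi H^{5/2}\,(C\chi H^3)^k\sqrt{\frac{(1+\mathcal C_\pi)(d+\iota)}{n}} .$$

For $k=0$, this gives polynomial-sample offline RL under single-policy feature coverage. It needs no model of values, rewards, density ratios or baseline dynamics.

Point estimates can adapt to an unknown $k$. Compute the interval for each $k'\ge0$ with failure probability $\beta2^{-k'-1}$. Take the least $\hat k$ for which all intervals with $k'\ge\hat k$ share a point, and report that point. With probability at least $1-\beta$ we have $\hat k\le k$, so the point lies in the interval for the true $k$.

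## 5 Modifying Optimistic Elimination

OLIVE eliminates value functions with large average Bellman error. We cannot evaluate $v_h$, but a uniformly random continuation of an episode estimates it without bias, and this is enough.

For a candidate $h$ with policy $\pi$, let $J_h=\nu v_h/H$ and $e_h=v_h-r_\pi-\gamma P_\pi v_h$. For an accuracy $\eta$ set in Appendix B, the algorithm first estimates every $J_h$ to within $\eta$. It then repeats these steps.

1. Choose a surviving candidate $h_i$ whose estimate of $J_h$ is within $\eta$ of the supremum. Let $\pi_i$ be its policy.
2. Follow $\pi_i$ for a random time and then act uniformly. Use such episodes to estimate $\rho_{\pi_i}e_h$ to within $\eta$ for every $h$.
3. If the estimate for $h_i$ has absolute value at most $\varepsilon/2$, return $\pi_i$. Otherwise remove every candidate whose estimate has absolute value above $\eta$.

**Theorem 5.1.** *Under Assumption 3.1 and for $\varepsilon\in(0,1)$, with probability at least $1-\beta$ this algorithm returns an $\varepsilon$-optimal policy after at most*

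$$C\,(C\kappa)^k\,A^2H^4\,\frac{(d+1)^2(d+\iota)}{\varepsilon^2}\,\log^3\frac{(d+1)AH}{\varepsilon}$$

*episodes.*

No coverage is assumed. Suppose also that $k=0$ and that the mean rewards satisfy $r(x,a)-r(x,\pi_b)\in Z_{\phi^*}$. Then the centered optimal action-value function lies in $Z_{\phi^*}$. Take $\Pi$ to be the greedy policies of a sup-norm $\varepsilon$-net of the radius-$H$ ball in each $Z_\phi$. This class has $\log|\Pi|\le\log|\Phi|+d\log(3H/\varepsilon)$, and the output is within $3\varepsilon$ of the best of *all* policies.

## 6 Lower Bounds

A hidden chain environment shows that the exponents above cannot be improved.

**Theorem 6.1.** *Let $k\ge1$, $H\ge32$, $4/H\le\delta\le2$, $\varepsilon\le c^k$ and $\chi=A$, and fix a class size $|\Pi|\ge(AH)^{Ck}$. Consider learners that use $n$ episodes and succeed with probability at least $3/4$ on every instance satisfying Assumption 3.1 with $d=0$. They may output policies outside $\Pi$.*

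*(a) Offline, with uniform $\pi_b$ and $A\ge4$, estimating the value of one policy to within $\varepsilon$ requires $n\ge(c\kappa)^{2k}/\varepsilon^2$. Finding an $\varepsilon$-optimal policy requires $n\ge(c\kappa)^{2k}\log|\Pi|/\varepsilon^2$.*

*(b) Online, with $A\ge2$, finding an $\varepsilon$-optimal policy requires $n\ge(c\kappa)^{k}\log|\Pi|/\varepsilon^2$.*

For $A\le H$, part (a) matches Theorem 4.2 in $A,H,\delta,\varepsilon$ and $|\Pi|$ simultaneously.

The environment carries a hidden sign through $k$ gates, each of which adds one to the rank. The right policy preserves the sign. Random actions lose a factor of order $\kappa$ in information at each gate. Offline, the relevant signal can be made to pass through the same gates twice, which doubles the exponent without increasing the rank.

**Conclusion:** Under Assumption 3.1, the cost of RL beyond a CB comes from the shift alone, and it is exponential only in the number of directions that the learner cannot model. Our results assume an exact rank and a known behavioral policy. The procedures with features are not computationally efficient, and we have not optimized the polynomial prefactors in Theorems 4.3 and 5.1.

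## A Proofs for Section 4

Fix $\pi$. For functions $v(x)$ and $g(x,a)$, define

$$(Dv)(x,a)=\gamma\sum_{x'}\Delta(x'|x,a)v(x'),\qquad Fg=N_b\,g(\cdot,\pi).$$

Set $K=DF$, $G=FD$, $\ell=\nu F/H$, $v_0=N_br_\pi$ and $b=Dv_0$.

Note that $(Dv)(\cdot,\pi)=\gamma(P_\pi-P_b)v$. The resolvent identity $N_\pi-N_b=\gamma N_b(P_\pi-P_b)N_\pi$ shows that $R=(I-K)^{-1}$ exists and that

$$Rg=g+DN_\pi g(\cdot,\pi),\qquad \|Rg\|_\infty\le\Lambda\|g\|_\infty,\qquad \ell Rg=\rho_\pi\, g(\cdot,\pi).\tag{2}$$

The Bellman equation reads $(I-G)V_\pi=v_0$. Consequently

$$(I-G)^{-1}=I+FRD,\qquad V_\pi=v_0+FRb,\qquad Rb=DV_\pi.\tag{3}$$

The processes $Y^r$ and $Y^z$ have means $v_0$ and $Fz$. If $Y$ has mean $v$, then $\mathbb E[\xi_1Y_2|x_1]=(Dv)(x_1,\pi)$, so $\Gamma Y$ has mean $Gv$.

Finally, let $W=Z_{\phi^*}+\operatorname{range}D$. This space is invariant under $K$ and $R$. By Assumption 3.1, $Z_{\phi^*}$ has codimension at most $k$ in $W$.

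### A.1 Proof of Theorem 4.1

The key step is a Cayley–Hamilton theorem modulo a subspace. The subspace need not be invariant, and the bounds do not depend on its dimension.

**Lemma A.1.** *Let $R$ be an invertible operator on a finite-dimensional real space, let $K=I-R^{-1}$, and let $Z$ be a subspace of codimension at most $k$. Suppose $\lambda\ge1$ and the vectors $b_i=\lambda^{-i}R^{i+1}b$, $i\ge0$, are bounded. Then*

$$Rb=\sum_{j<k}c_jK^jb+\sum_{j\le k}K^jz_j,\qquad z_j=\sum_{i\ge0}\alpha_{ji}b_i\in Z,$$

*where $\sum_j|c_j|$ and $\sum_{j,i}|\alpha_{ji}|$ are each at most $2(16\lambda)^k$.*

*Proof.* On the Hilbert space of square-summable sequences, let $S$ be the right shift and let $e=(1,0,\dots)$. Define the bounded map $\Psi(y)=\sum_i2^{-i}y_ib_i$, and put $T=R/(2\lambda)$. Then $\Psi e=Rb$ and $\Psi S=T\Psi$.

The subspace $\Psi^{-1}(Z)$ is closed and has codimension $k'\le k$. Let $Q$ be the orthogonal projection onto its orthogonal complement. Define

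$$u^0=Qe,\quad y^0=e-u^0,\qquad u^{j+1}=QSu^j,\quad y^{j+1}=Su^j-u^{j+1}.$$

All these vectors have norm at most 1, and $\Psi(y^j)\in Z$. By induction,

$$S^je=u^j+\sum_{i\le j}S^{j-i}y^i.$$

Let $\sum_{j\le k}p_jt^j$ be $t^{k-k'}$ times the characteristic polynomial of $QS$ on the range of $Q$. It is monic with roots in the closed unit disk, so $\sum_j|p_j|\le2^k$. Cayley–Hamilton gives $\sum_jp_ju^j=0$. Taking the same combination of the last display and applying $\Psi$, we obtain

$$\sum_{j\le k}p_jT^jRb=\sum_{i\le j\le k}p_jT^{j-i}\Psi(y^i).$$

Multiply by $T^{-k}$, using $T^{-1}=2\lambda(I-K)$:

$$Rb=-\sum_{j<k}p_j(2\lambda)^{k-j}(I-K)^{k-j-1}b+\sum_{i\le j\le k}p_j\big(2\lambda(I-K)\big)^{k-j+i}\Psi(y^i).$$

Now expand in powers of $K$. The absolute coefficients total at most $(8\lambda)^k$ in the first sum and at most $(k+1)(8\lambda)^k$ in the second. Each $\Psi(y^i)$ is a combination of $b_0,b_1,\dots$ with absolute coefficients totaling at most 2. Since $k+1\le2^k$, the bounds follow. ∎

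Apply the lemma on $W$ with $Z=Z_{\phi^*}$ and $\lambda=\Lambda$. By (2) and (3), $\|b_i\|_\infty\le\|DV_\pi\|_\infty\le\Lambda$. So the resulting $c_j$ and $z_j$ define a candidate $h$, and

$$V_\pi\overset{(i)}{=}v_0+FRb\overset{(ii)}{=}v_0+\sum_{j<k}c_jG^{j+1}v_0+\sum_{j\le k}G^jFz_j=v_h .$$

Step (i) is (3), and step (ii) uses the lemma and $FK^j=G^jF$. This proves Theorem 4.1. ∎

### A.2 Two statistical lemmas

For a process $Y$, define the seminorm $\|Y\|_*^2=\max_x\mathbb E[(1+L/H)^2Y_1^2\,|\,x_1=x]$.

**Lemma A.2.** *(a) If $Y=Y^r$, or $Y=Y^z$ with $\|z\|_\infty\le1$, then $\|\Gamma^jY\|_*^2\le CH(H+\chi)(2\chi H)^j$.*

*(b) For any process $Y$ and any weights $w_t$ determined by the history up to $(x_t,a_t)$,*

$$\mathbb E\Big(\sum_{t\le L}w_tY_{t+1}\Big)^2\le H\|Y\|_*^2\ \mathbb E\sum_{t\le L}w_t^2 .$$

*Proof.* (a) We have $(\Gamma^jY)_1=\sum_{u\le L}E_j(u)y_u$, where $E_j(u)=\sum_{t_1<\dots<t_j<u}\xi_{t_1}\cdots\xi_{t_j}$. Given the history up to $x_u$, the summand $y_u$ has mean in $[-1,1]$ and variance at most $\chi$.

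The recursion $E_j(u+1)=E_j(u)+\xi_uE_{j-1}(u)$ has martingale increments. Hence $\mathbb EE_j(u)^2\le\chi^j\binom{u-1}{j}$.

Condition on $L$, and split $y_u$ into its conditional mean and a martingale difference. Cauchy–Schwarz for the first part and orthogonality for the second give

$$\mathbb E[(\Gamma^jY)_1^2\,|\,L,x_1]\le2(L+\chi)\chi^j\binom L{j+1}.$$

Since $\mathbb EL^i\le i!H^i$, we get $\|\Gamma^jY\|_*^2\le8(j+4)^3H(H+\chi)(\chi H)^j$, which implies (a).

(b) We have $\sum_{s\ge1}(1+s/H)^{-2}\le H$. By Cauchy–Schwarz, the square is at most $H\sum_{t<L}w_t^2(1+(L-t)/H)^2Y_{t+1}^2$. Condition each term on the history up to $x_{t+1}$, and use that $L$ is memoryless. ∎

Split the episodes into $B$ blocks of size $n_0=\lfloor n/B\rfloor$. For a statistic $U$ of one episode, let $\bar U$ denote a block average and $\operatorname{med}U$ the median of the $B$ block averages.

**Lemma A.3.** *Consider $N$ families of statistics. In each family, suppose that for every episode $U_\vartheta$ is a polynomial of degree at most 2 in $\vartheta\in\mathbb R^p$. Let $B=\lceil C(p+\log(N/\beta))\rceil$. With probability at least $1-\beta$, every event $\{\bar U_\vartheta>s\}$ or $\{\bar U_\vartheta<s\}$ has empirical frequency within $0.01$ of its probability. In that case, for all $\vartheta$,*

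$$|\operatorname{med}U_\vartheta-\mathbb EU_\vartheta|\le2\sqrt{\operatorname{Var}(U_\vartheta)/n_0}.$$

*Proof.* A class of sets defined by one polynomial inequality of degree 2 in $p+1$ real parameters has VC dimension $O(p+1)$ (Warren's bound; see Goldberg and Jerrum 1995). The first claim is then the VC uniform convergence theorem. By Chebyshev's inequality, at most a fraction $0.26$ of the blocks deviate by more than the stated amount on either side. This gives the second claim. ∎

If $n<B$, the bounds in Theorems 4.2 and 4.3 exceed 1, and we output $[0,1]$. We do the same if no candidate is retained.

### A.3 Proof of Theorem 4.2

For $0\le j\le2k$, let $m_j=\mathbb E(\Gamma^jY^r)_1/H$, so that $m_{j+1}=\ell K^jb$. By Lemmas A.2 and A.3, medians estimate all these numbers, for all $\pi$, to within

$$\eta=C(2\chi H)^k\sqrt{(1+\chi/H)\log\big((2k+1)|\Pi|/\beta\big)/n}.$$

For $c\in\mathbb R^k$ and $i<k$, put $g_c=\sum_{j<k}c_jK^jb$ and define

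$$J_c=m_0+\ell g_c=m_0+\sum_jc_jm_{j+1},$$

$$e_i(c)=\ell K^i\big((I-K)g_c-b\big)=\sum_jc_j(m_{i+j+1}-m_{i+j+2})-m_{i+1}.$$

Hats denote plug-in estimates. Call $c$ *feasible* if $\|c\|_1\le M$ and $|\hat e_i(c)|\le3M\eta$ for all $i<k$. Let $I_\pi$ be the range of $\hat J_c$ over feasible $c$, widened by $2M\eta$ on each side.

*Validity.* Whenever $\|c\|_1\le M$, we have $|\hat e_i-e_i|\le3M\eta$ and $|\hat J_c-J_c|\le2M\eta$. Lemma A.1 supplies such a $c$ with $g_c=Rb$. It has $e_i(c)=0$ and $J_c=J(\pi)$, so $J(\pi)\in I_\pi$.

*Width.* Here $\dim W\le k$. Apply Lemma A.1 on the dual of $W$, to the transpose of $R$, the vector $\ell$, the subspace $\{0\}$ and $\lambda=\Lambda$. This gives $\ell R=\sum_{i<k}c_i'\ell K^i$ on $W$, with $\|c'\|_1\le M$. For every feasible $c$,

$$|J_c-J(\pi)|=\big|\ell R\big((I-K)g_c-b\big)\big|=\Big|\sum_ic_i'e_i(c)\Big|\le6M^2\eta .$$

Thus $|I_\pi|\le20M^2\eta$, which is the stated bound. ∎

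### A.4 Proof of Theorem 4.3

The residual process $\mathcal E(h)=Y(h)-Y^r-\Gamma Y(h)$ has mean $f_h=(I-G)(v_h-V_\pi)$. By Lemma A.2(a), $\|Y(h)\|_*$ and all $\|\Gamma^j\mathcal E(h)\|_*$ with $j\le k$ are at most $\sigma$, where

$$\sigma^2=C\Lambda^2M^2H(H+\chi)(2\chi H)^{2k+1}.$$

For $j\le k$ and $z\in\bigcup_\phi Z_\phi$, define

$$T_j=(\Gamma^j\mathcal E(h))_1,\qquad U_{j,z}=\sum_{t\le L}z(x_t,a_t)(\Gamma^j\mathcal E(h))_{t+1},\qquad S_z=\sum_{t\le L}z(x_t,a_t)^2 .$$

Since $z(x,\pi_b)=0$, their expectations are $\nu G^jf_h$, $H\langle z,DG^jf_h\rangle_\mu$ and $H\|z\|_\mu^2$. Lemma A.2(b) gives $\mathbb EU_{j,z}^2\le H^2\sigma^2\|z\|_\mu^2$.

Lemma A.3 applies to these statistics and to $Y(h)_1$, with $B\le C(k+1)(d+\iota)$. We work on its event.

Let $\hat S_z$ be an upper quartile of the block averages of $S_z$. Then a fresh block satisfies $\Pr(\bar S_z>\hat S_z)\le0.26$ and $\Pr(\bar S_z\ge\hat S_z)\ge0.24$. By Markov's inequality, $\hat S_z\le5H\|z\|_\mu^2$.

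*Retain* $h$ if, for all $j$ and $z$,

$$|\operatorname{med}T_j|\le2\sigma/\sqrt{n_0},\qquad|\operatorname{med}U_{j,z}|\le10\sigma\sqrt{H\hat S_z/n_0}.$$

Let $I_\pi$ be the closed convex hull of $\operatorname{med}Y(h)_1/H$ over retained candidates with policy $\pi$, widened by $2\sigma/\sqrt{n_0}$ on each side.

*Validity.* It suffices to show that an exact $h$ is retained. Such an $h$ has $f_h=0$, so it passes the first test.

For the second test, fix $j$, $z$ and $s\ge0$. Read the steps of a block in order. Replace $z(x_t,a_t)$ by zero from the first step at which its running sum of squares would exceed $n_0s$. This leaves $\bar U_{j,z}$ unchanged on the event $\{\bar S_z\le s\}$.

Because $\Gamma^j\mathcal E(h)$ has mean zero at every state, the modified episode sums are martingale differences. By Lemma A.2(b), their average has second moment at most $H\sigma^2s/n_0$. Hence

$$\Pr\Big(|\bar U_{j,z}|>10\sigma\sqrt{Hs/n_0}\Big)\le0.01+\Pr(\bar S_z>s).$$

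This holds for every $s$, so we may take $s=\hat S_z$. At most a fraction $0.28$ of the blocks then violate the threshold on either side, and the median passes.

*Width.* Every retained $h$ satisfies

$$|\nu G^jf_h|\le4\sigma/\sqrt{n_0},\qquad|\langle z,DG^jf_h\rangle_\mu|\le25\sigma\|z\|_\mu/\sqrt{n_0}.\tag{4}$$

Restrict all functions to the support of $\mu$. Neither $\pi_b$ nor $\pi$ leaves this support, so $K$, $R$ and $\ell$ remain well defined. Now $\langle\cdot,\cdot\rangle_\mu$ is an inner product on $W$. The functionals $\langle z,\cdot\rangle_\mu$ with $z\in Z_{\phi^*}$ therefore form a subspace of codimension at most $k$ in the dual of $W$.

Suppose first that $k\ge1$. For any state distribution $\rho$, (2) gives

$$\rho\,(Rg)(\cdot,\pi)=\Big[\rho+(H-1)\big(\rho P_\pi N_\pi/H-\rho P_bN_\pi/H\big)\Big]g(\cdot,\pi).$$

The closed convex hull of $\mathcal S_\pi$ contains $\rho_\pi$ and is preserved by $P_\pi$, $P_b$ and $N_\pi/H$. By induction, $\ell R^{i+1}$ is a signed combination of functionals $g\mapsto\rho\,g(\cdot,\pi)$ with $\rho$ in that hull, and its total weight is at most $(2H)^i$. In particular,

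$$|\ell R^{i+1}z|\le(2H)^i\sqrt{\mathcal C_\pi}\,\|z\|_\mu\qquad\text{for }z\in Z_{\phi^*}.$$

Apply Lemma A.1 on the dual of $W$ with $\lambda=2H$, and put $M'=2(32H)^k$. We obtain $z_j'\in Z_{\phi^*}$ such that, for all $g\in W$,

$$\ell Rg=\sum_{j<k}c_j'\ell K^jg+\sum_{j\le k}\langle z_j',K^jg\rangle_\mu,\qquad\sum_j|c_j'|\le M',\quad\sum_j\|z_j'\|_\mu\le M'\sqrt{\mathcal C_\pi}.\tag{5}$$

The last bound follows by evaluating the series for the functional $\langle z'_j,\cdot\rangle_\mu$ at $z_j'$.

If $k=0$, then $W=Z_{\phi^*}$. In this case (5) holds with $z_0'$ the Riesz representer of $\ell R$, by (2) and the definition of $\mathcal C_\pi$.

In both cases,

$$\frac{\nu v_h}H-J(\pi)\overset{(i)}{=}\frac{\nu f_h}H+\ell RDf_h\overset{(ii)}{=}\frac{\nu f_h}H+\sum_{j<k}c_j'\frac{\nu G^{j+1}f_h}H+\sum_{j\le k}\langle z_j',DG^jf_h\rangle_\mu .$$

Step (i) uses (3), and step (ii) uses (5) and $K^jD=DG^j$. By (4) and (5), $|I_\pi|\le CM'\sigma\sqrt{(1+\mathcal C_\pi)/n_0}$. Finally, $\Lambda\le3H$ gives $M'^2\sigma^2\le C\chi^2H^5(C\chi H^3)^{2k}$. ∎

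## B Proof for Section 5

Let $r=d+k+1$ and $p=(k+1)(d+1)$. By Lemma A.2(a), every candidate satisfies

$$\|Y(h)\|_*^2\le\sigma_0^2:=CAH^4(C\kappa)^k .$$

In particular $\|e_h\|_\infty\le3\sigma_0$. Set $T=\lceil Cr\log(2r\sigma_0/\varepsilon)\rceil$ and $\eta=\varepsilon/(8\sqrt T)$.

*Estimation.* We estimate $J_h$ by $\operatorname{med}Y(h)_1/H$ on uniform episodes. The process

$$X_t=Y(h)_t-(1+\xi_t)\big(r_t+Y(h)_{t+1}\big)$$

has mean $e_h$ and conditional second moment at most $10A\sigma_0^2$.

In round $i$, draw $\tau$ with $\Pr(\tau=t)=q_t:=(1-\sqrt\gamma)\gamma^{(t-1)/2}$. Follow $\pi_i$ before step $\tau$, and act uniformly from then on. The statistic $(1-\gamma)X_\tau/q_\tau$ has expectation $\rho_{\pi_i}e_h$. Its second moment is at most $40A\sigma_0^2$, because $\sum_t(1-\gamma)^2\gamma^{t-1}/q_t\le4$.

By Lemma A.3, all estimates in the first $T$ rounds are $\eta$-accurate with probability at least $1-\beta$, using a total of

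$$CT^2A\sigma_0^2\,(p+\iota+\log T)/\varepsilon^2\tag{6}$$

episodes. This is within the bound of the theorem.

*Optimality.* A candidate $h$ with policy $\pi$ satisfies $J_h-J(\pi)=\rho_\pi e_h$. Exact candidates have $e_h=0$ and are never removed. So Theorem 4.1 gives $J_{h_i}\ge\max_\Pi J-3\eta$. If the algorithm stops in round $i$, then

$$J(\pi_i)\ge J_{h_i}-\varepsilon/2-\eta\ge\max_\Pi J-\varepsilon .$$

*Termination.* Suppose that $T$ rounds pass without stopping. Then $|\rho_{\pi_i}e_{h_i}|\ge3\varepsilon/8$, while $|\rho_{\pi_j}e_{h_i}|\le2\eta$ for $j<i$.

By (1), the occupancies of policies in $\Pi$ have a maximum-volume basis with at most $r$ elements. In this basis all their coordinates lie in $[-1,1]$. We can therefore write $\rho_{\pi_j}e_{h_i}=u_j^\top w_i$ with $u_j\in[-1,1]^r$ and $w_i\in[-3\sigma_0,3\sigma_0]^r$.

Let $\Sigma_i=\lambda I+\sum_{j<i}u_ju_j^\top$ with $\lambda=4\eta^2/(9r\sigma_0^2)$. Then $w_i^\top\Sigma_iw_i\le4T\eta^2=\varepsilon^2/16$. Cauchy–Schwarz gives $u_i^\top\Sigma_i^{-1}u_i>1$, so the determinant at least doubles in every round. Comparing the determinant with the trace yields

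$$2^T\le(1+T/\lambda)^r=(1+144r\sigma_0^2T^2/\varepsilon^2)^r .$$

This contradicts the choice of $T$. ∎

## C Proof for Section 6

Notation introduced in this appendix is local to it. Let $p=1/H$ and $\theta=\delta/2\in[2p,1]$.

### C.1 Construction

At each step the learner sees a fresh uniform context $c_t$ with one coordinate for each policy in $\Pi$. Hypothesis $i$ specifies a match indicator $b_t$ and a loop factor $\zeta_t$. There is also a null hypothesis, indexed by 0.

| | Offline | Online |
|---|---|---|
| Coordinate $c_{t,i}$ | a sign | an action |
| Policy $\pi_i$ | action 1 if $c_{t,i}=1$, else action 2 | action $c_{t,i}$ |
| Match $b_t$ | $\mathbf 1\{a_t\in\{1,2\}\}$ | $\mathbf 1\{a_t=c_{t,i}\}$ |
| Match rate $\omega$ | $2/A$ | $1/A$ |
| Loop factor $\zeta_t$ | $c_{t,i}(\mathbf 1\{a_t=1\}-\mathbf 1\{a_t=2\})$ | $0$ |
| Null hypothesis | set $\zeta_t=0$ | set $\alpha=0$ below |

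In both cases $\omega\le1/2$. Put $s_t=(b_t-\omega)/(1-\omega)\in[-1,1]$.

The latent state is a position together with a sign $\sigma\in\{\pm1\}$. The positions are a decoy, an absorbing end, and a chain of rooms $w_j$ and gates $g_j$:

$$w_0\to g_1\to w_1\to\dots\to g_k\to w_k .$$

With probability $1/2$ an episode starts at $w_0$, with a sign of mean $\alpha\le1/2$. Otherwise it starts at the decoy with a fair sign.

Every position other than the end is left with probability $p$ per step. The decoy leads to the end. A departure from $w_k$ leads to the end with probability $1/2$, and otherwise *loops*. A loop goes to $g_1$ with probability $\lambda$ and to $w_1$ with probability $1-\lambda$, where

$$\frac{1-\lambda}{\lambda}=\frac{p}{(1-\omega)(1-p)\theta}.$$

Thus $\lambda\ge1/3$ and $1-\lambda\le4p/\theta$. Positions evolve independently of actions and contexts.

Three kinds of transition multiply $\sigma$ by an independent random sign. Its mean is

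- $1-\theta+\theta b_t$ when staying at a gate;
- $s_t$ when leaving a gate;
- $\zeta_t$ when looping.

The reward is $(1+\sigma)/2$ at the end and $1/2$ elsewhere.

*Rank and size.* For a position $y$, let $\mathbf e_y$ be the signed measure with mass $\pm1/2$ at $(y,\pm1)$. At gate $g_j$, the action-dependent part of the transition law is $\sigma b_t\psi_j$, where

$$\psi_j=(1-p)\theta\,\mathbf e_{g_j}+\frac p{1-\omega}\mathbf e_{w_j}.$$

At $w_k$ it is a multiple of $\psi_1$, by the choice of $\lambda$. Elsewhere it is zero. So the shift has rank at most $k$ and size at most $\theta+2p\le\delta$.

*Hiding the latent state.* Partition a large set of labels uniformly at random into $4k+6$ equal parts, one for each latent state. The observed state consists of the context and a fresh uniform label from the current part. Each partition defines an MDP with the same bounds on rank and size.

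Compare this with the *latent experiment*, in which labels are i.i.d. uniform and carry no information. Fix the number of episodes and let the label set grow. The probability of a repeated label tends to zero. By symmetry of the partition, both experiments then approach, in total variation, the one in which labels are drawn without replacement.

This comparison also covers the value of the output policy. Append enough episodes of that policy to measure its value to within $\varepsilon/2$, with probability $0.99$, in either experiment. It follows that a successful learner, run in the latent experiment under hypothesis $i$, outputs a policy of value at least $J(\pi_i)-2\varepsilon$ with probability at least $2/3$. Likewise, a successful estimator is $\varepsilon$-accurate there with probability at least $2/3$. We work in the latent experiment from now on.

### C.2 Value and information

Let $\tau$ be the arrival time at the end, ignoring termination. Then $\mathbb E\tau\le6kH$. The decoy ensures that $\Pr(\tau=t)\ge\frac p2(1-p)^{t-2}$ for $t\ge2$.

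Before $\tau$ the learner observes nothing about the latent path. We may therefore generate the actions $a$ that it would take in the absence of an arrival, independently of that path. Define

$$f^i_t=\mathbb E_i[\sigma_\tau\mathbf 1\{\tau=t\}\mid a,c],\qquad u^i_t=f^i_t-f^0_t .$$

Each is a sum over position paths of the path probability times the product of its sign factors. Both are bounded in absolute value by $\alpha\Pr(\tau=t)$. Offline, $u^i$ collects the paths that loop. Online, $f^0=0$.

*Value.* Under hypothesis $i$, a policy has value

$$\tfrac12+\tfrac12\sum_t\gamma^{t-1}\mathbb Ef^0_t+\tfrac12\sum_t\gamma^{t-1}\mathbb Eu^i_t .$$

Call the last term its *excess* for $i$. The policy $\pi_i$ has $b_t=1$ throughout, so it maximizes the middle term.

The excess of $\pi_i$ is proportional to $\alpha$, and every path contributes a nonnegative amount. Offline, consider paths that loop exactly once, through $g_1$. Online, consider paths from $w_0$ that do not loop. These events have probability at least $1/24$ and involve at most $4k+1$ holding times. Each holding time $T$ has $\mathbb E\gamma^T=\gamma/(1+\gamma)\ge1/3$.

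So the excess of $\pi_i$ is at least $\alpha3^{-(4k+1)}/48$. Since $\varepsilon\le c^k$, we can choose $\alpha\le\min\{1/2,C^k\varepsilon\}$ to make it exactly $4\varepsilon$.

*Information.* The only observation whose conditional law depends on the hypothesis is the sign at $\tau$, which is seen when $\tau\le L$. For signs with means $m,m'\in[-1/2,1/2]$, the KL divergence is at most $\frac43(m-m')^2$. Hence, for one episode,

$$\mathrm{KL}_i:=\mathrm{KL}(\text{hypothesis }i\,\|\,\text{null})\le\frac43\sum_t\frac{\Pr(L\ge t)}{\Pr(\tau=t)}\mathbb E(u^i_t)^2\le8H\sum_t\mathbb E(u_t^i)^2.\tag{7}$$

**Lemma C.1.** *Let $q=64\omega p^3/\theta^2$, so that $q\le\min\{1/4,1024/\kappa\}$. Offline, the right side of (7) is at most $8\alpha^2q^{2k}$. Online, it is at most $2\alpha^2q^k$ for every fixed action sequence, and each $\mathbb E(u^i_t)^2$ is the same for all such sequences.*

*Proof.* In both cases the pairs $(b_t,\zeta_t)$ are i.i.d., with

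$$\mathbb Eb_t=\omega,\qquad\mathbb Es_t=\mathbb E\zeta_t=0,\qquad\mathbb Es_t^2\le2\omega,\qquad\mathbb E\zeta_t^2\le\omega.$$

Say that the path is in round $r$ after $r-1$ loops. For a position $y$ and a given round, let $y(t)$ be the conditional expectation, given $(a,c)$, of $\sigma_t$ times the indicator of that position and round. It depends only on steps before $t$. Put $\|y\|^2=\sum_t\mathbb Ey(t)^2$, which is finite. Then $\|w_0\|^2\le\alpha^2H$.

In the first round,

$$g_j(t+1)=(1-p)(1-\theta+\theta b_t)g_j(t)+p\,w_{j-1}(t),$$

$$w_j(t+1)=(1-p)w_j(t)+p\,s_tg_j(t).$$

In later rounds only the case $j=1$ changes. Write $w_0$ there for the previous round's $w_k$. The input to $g_1$ becomes $\frac p2\lambda\zeta_tw_0(t)$, and $w_1$ receives the extra input $\frac p2(1-\lambda)\zeta_tw_0(t)$.

We have $\mathbb E(1-\theta+\theta b_t)^2\le1-\theta/2\le(1-\theta/4)^2$. The triangle inequality therefore gives $\|g_j\|\le(4p/\theta)\|w_{j-1}\|$.

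The input to $w_j$ has conditional mean zero, so it is orthogonal to $w_j(t)$. Since $1-(1-p)^2\ge p$,

$$p\|w_j\|^2\le\Big(p\sqrt{2\omega}\,\|g_j\|+\frac p2\cdot\frac{4p}\theta\sqrt\omega\,\|w_{j-1}\|\Big)^2\le pq\,\|w_{j-1}\|^2 .$$

Hence in round $r$ we have $\|w_k\|\le\alpha\sqrt H\,q^{rk/2}$. This round contributes $\frac p2w_k(t-1)$ to $f^i_t$. Sum over $r\ge2$ in the offline case, and take $r=1$ in the online case. ∎

The estimation bound now follows. The value of $\pi_1$ differs by $4\varepsilon$ between hypothesis 1 and the null. By Pinsker's inequality, $8n\alpha^2q^{2k}\ge2/9$.

### C.3 Policy learning

Call $i$ *good* for a policy if its excess for $i$ is at least $2\varepsilon$. Under hypothesis $i$, the index $i$ is good for the output with probability at least $2/3$.

Any one policy has few good indices. For a fixed action sequence, the variables $u^i_t$ are independent across $i$. They have mean zero, because every contributing path contains an independent centered factor. Let $\mathcal I$ be the set of good indices. Hoeffding's maximal inequality over at most $A^t$ action sequences gives

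$$2\varepsilon\le\frac12\sum_t\mathbb E\max_a\frac1{|\mathcal I|}\sum_{i\in\mathcal I}u^i_t\le\frac\alpha2\sum_t\Pr(\tau=t)\sqrt{\frac{2t\log A}{|\mathcal I|}} .$$

Thus $|\mathcal I|\le C^kH\log A\le|\Pi|^{1/2}$.

*Offline.* Draw $i$ uniformly. The event that $i$ is good for the output has probability at least $2/3$ when the data come from hypothesis $i$. It has probability at most $|\Pi|^{-1/2}$ when they come from the null. Data processing and Lemma C.1 give

$$8n\alpha^2q^{2k}\ge\tfrac13\log|\Pi|-\log2 .$$

This proves (a).

*Online.* The learner may concentrate on hypotheses that become likely, so we cap their likelihoods. *Stop* hypothesis $i$ after the first episode at which its likelihood ratio against the null exceeds $|\Pi|^{1/2}$, and generate later episodes from the null. By the maximal inequality for nonnegative martingales, stopping has null probability at most $|\Pi|^{-1/2}$.

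For uniform $i$, consider the event that $i$ is stopped or is good for the output. It has probability at least $2/3$ in the stopped experiment, and at most $2|\Pi|^{-1/2}$ under the null. The KL divergence between the two is therefore at least $c\log|\Pi|$.

By the chain rule and a change of measure, each episode contributes $\mathbb E_0\sum_iv_i\mathrm{KL}_i$ to this divergence. Here $\mathrm{KL}_i$ is conditional on the past episodes. The weight $v_i$ is the current likelihood ratio divided by $|\Pi|$, or zero if $i$ has been stopped. Thus $v_i\le|\Pi|^{-1/2}$ and $\mathbb E_0\sum_iv_i\le1$.

For $N$ sums, each of independent variables in $[0,m]$, the expected maximum is at most $e-1$ times the largest mean, plus $m\log N$. This follows from $e^x\le1+(e-1)x$ on $[0,1]$. Apply it, for each $t$, to the sums $\sum_iv_i(u^i_t)^2$ indexed by action sequences. With (7) and Lemma C.1, we get

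$$\sum_iv_i\mathrm{KL}_i\le8H\sum_t\mathbb E\max_a\sum_iv_i(u^i_t)^2\le4\alpha^2q^k\sum_iv_i+\frac{8H\alpha^2\,\mathbb E\tau\,\log A}{|\Pi|^{1/2}} .$$

The last term is at most $\alpha^2q^k$, because $q\ge1/(AH^3)$ and $|\Pi|\ge(AH)^{Ck}$. Hence $5n\alpha^2q^k\ge c\log|\Pi|$, which proves (b). ∎

## D Episodes of Fixed Length

Suppose that episodes have exactly $H$ steps, that $P$ is the same at every step, and that its shift has rank at most $k$. The embedding of Section 2 multiplies the rank by $H$. The next result shows that the online exponent is nevertheless unchanged.

**Corollary D.1.** *In this setting, an $\varepsilon$-optimal policy can be learned online from $\tilde O\big((C\kappa)^k\,\mathrm{poly}(A,H)\log(|\Pi|/\beta)/\varepsilon^2\big)$ episodes, where the polynomial does not depend on $k$. For $H\ge Ck$, Theorem 6.1 holds with $c$ depending only on $k$, on MDPs whose whole kernel has rank at most $4k+6$.*

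*Proof.* Appendix B uses only two facts: a bound $r$ on the dimension of the occupancies, and an affine family of processes with bounded second moments that contains one with mean $V_\pi$. In the embedded MDP we have $r\le kH+1$. It remains to construct the family.

For complex $|s|<1$, define $K(s),G(s),R(s),v_0(s)$ for the original kernel by replacing $\gamma$ with $s$. The operator $R(s)$ is analytic in $s$ and acts on the complexified range of $\Delta$, which has dimension at most $k$. Its norm is at most $\Lambda$ when $|s|\le\gamma$.

Apply Cayley–Hamilton to $R(s)$ and substitute $R(s)^{-1}=I-K(s)$. This gives $R(s)=\sum_{j<k}c_j(s)K(s)^j$ on that range, where the $c_j$ are analytic and satisfy $|c_j(s)|\le(4\Lambda)^k$ for $|s|\le\gamma$. Their Taylor coefficients $c_{j,t}$ are real. By Cauchy's estimate, $|c_{j,t}|\le e(4\Lambda)^k$ for $t<H$. As in (3),

$$\sum_{t\ge0}s^tP_\pi^tr_\pi=v_0(s)+\sum_{j<k}c_j(s)G(s)^{j+1}v_0(s).$$

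Let $Y^{r,m}$ be the CB return of the embedded MDP with all rewards after step $m$ deleted. At a state with step index $h$, the mean of $\Gamma^jY^{r,m}$ is $\gamma^{H-h}$ times the sum of the coefficients of $G(s)^jv_0(s)$ up to degree $m-h$. Summing the coefficients of the last display up to degree $H-h$ therefore shows that

$$Y^r+\sum_{j<k}\sum_{t<H}c_{j,t}\,\Gamma^{j+1}Y^{r,H-t}$$

has mean $V_\pi$. This family has $kH$ parameters, and Lemma A.2(a) bounds its second moments by $(C\kappa)^k\mathrm{poly}(A,H)$. Formula (6) gives the upper bound.

For the lower bound, the kernels of Appendix C are mixtures of $4k+6$ fixed distributions. Inequality (7) still holds, because $(1-p)^{t-2}\ge1/e$ for $t\le H$. In the value formula, $\gamma^{t-1}$ is replaced by $(H-t+1)_+/H\le1$.

With probability at least $(c/k)^{4k+1}$, each of the at most $4k+1$ holding times is at most $H/(8k+2)$. On that event the new weight is at least $1/2$. So the excess of $\pi_i$ is at least $\alpha$ times a constant depending only on $k$, and the rest of Appendix C is unchanged. ∎
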